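\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{problem}{Problem}

\begin{document}

\title{The stability threshold of Gaussian matrix polytopes \\ and related problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the convex hull of $k$ independent real $n\times n$ standard Gaussian matrices contains a Hurwitz stable matrix, a property that is NP-hard to test in the worst case. There is a sharp threshold at $k=n$. Fix $\eps>0$. With probability tending to one as $n\to\infty$, no linear combination of the matrices is stable if $k\le(1-\eps)n$. If $k\ge(1+\eps)n$, their convex hull contains a stable matrix and a nilpotent matrix, and their nonnegative combinations achieve arbitrary pole placement. In the same model, for $Cn\le k\le n^2/C$ with $C$ a large constant, the least transient growth of a stable convex combination is $(n^2/k)^{\Theta(n^2/k)}$, and so is the reciprocal of the best relative stability radius. The threshold for containing a nonsingular M-matrix is $k=\frac32n^2$.
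\end{abstract}

\section{Introduction}

A linear system with uncertain or adjustable parameters is often described by a polytope of matrices. The first thing one wants to know is whether some member of the polytope is stable. \citet{Vlassis12} showed that this is NP-hard to decide, by way of the same question for nonsingular M-matrices, and that minimizing the spectral radius over a polytope is NP-hard as well. Hardness of several neighbouring problems was proved by \citet{Gurvits09} and \citet{VlassisJungers14}.

These results concern specially built instances. They leave open what happens for a large polytope with no particular structure: how many vertices it needs in order to contain a stable system, and how robust that system can be. For a single matrix, the study of such questions through a random model goes back to \citet{May72}. For a polytope, two natural guesses are far apart. A Gaussian matrix is stable only with probability exponentially small in $n^2$, which suggests that about $n^2$ vertices are needed. A count of the coefficients of the characteristic polynomial suggests $n$, but this count ignores that the weights must be real and nonnegative.

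We show that for Gaussian vertices the count is asymptotically exact. Stable matrices, and even arbitrary spectra up to scale, appear at $(1+o(1))n$ vertices (Theorem~\ref{main}). The scale $n^2$ governs robustness instead: while $k=o(n^2)$, all stable members are fragile, at a rate that we determine up to a constant in the exponent (Theorem~\ref{margin}). M-matrices, which account for the worst-case hardness, appear only at $\frac32n^2$ vertices (Theorem~\ref{mmatrix}). These are existence results; we give no efficient algorithm for finding a stable combination.

\section{The \textsc{gaussian-polytope} problem}

A vector or matrix is called \emph{Gaussian} if its entries are independent real standard normal variables. Throughout, $A_1,\dots,A_k$ are independent Gaussian $n\times n$ matrices, and $A(x)=\sum_ix_iA_i$ for $x\in\R^k$. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. We write \emph{whp} for `with probability tending to one as $n\to\infty$'.

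\begin{problem}[The \textsc{gaussian-polytope} problem]
For which $k$ does the convex hull of $A_1,\dots,A_k$ contain a Hurwitz matrix?
\end{problem}

\begin{theorem}\label{main}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] There is $c_\eps>0$ such that, if $k\le(1-\eps)n$, then whp every $A(x)$, $x\in\R^k$, has an eigenvalue with real part at least $c_\eps\|A(x)\|$.
\item[(b)] If $k\ge(1+\eps)n$, then whp the convex hull of $A_1,\dots,A_k$ contains a nilpotent matrix and a Hurwitz matrix. Moreover, whp, for every real $n\times n$ matrix $A_0$ and every monic real polynomial $p$ of degree $n$ there is $x\ge0$ with $\det(zI-A_0-A(x))=p(z)$.
\end{enumerate}
\end{theorem}

Here $\|\cdot\|$ is the spectral norm. We write $|\cdot|$ for the Euclidean or Frobenius norm, which is used for all distances, and $\gamma$ for the standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change from line to line. We use three standard facts.
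\begin{enumerate}
\item[(F1)] A $1$-Lipschitz function of a Gaussian vector lies $a$ or more above its median with probability at most $e^{-a^2/2}$, and likewise below.
\item[(F2)] For $p\le d$, the singular values of a Gaussian $p\times d$ matrix are within $\sqrt p+a$ of $\sqrt d$, except with probability $2e^{-a^2/2}$ \citep{Davidson01}.
\item[(F3)] If $\gamma(S)>0$, the function $v\mapsto\sqrt{-\log\gamma(S+v)}$ is $2^{-1/2}$-Lipschitz. Indeed, H\"older's inequality gives $\gamma(S)\le\gamma(S+v)^{1/p}e^{|v|^2/(2p-2)}$ for all $p>1$, and one optimizes over $p$.
\end{enumerate}
We also use that the unit sphere of $\R^k$ has an $\eta$-net of size at most $(3/\eta)^k$ for $\eta\le1$.

\subsection{Below the threshold}

We show that a stable matrix in the span must have almost all its eigenvalues near zero. This puts it extremely close to an algebraic set of codimension nearly $n$, which the span is too small to approach.

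\begin{lemma}\label{uniform}
Let $n\le k\le n^2/16$. Whp, for all unit $x$, the matrix $A=A(x)$ satisfies $n/2\le|A|\le2n$ and $\|A\|\le C\sqrt k$, and its eigenvalues satisfy
\begin{equation}\label{eig}
\sum_i|\lambda_i|^2\le48\sqrt n\sum_i(\re\lambda_i)_++Cn\sqrt k .
\end{equation}
\end{lemma}

\begin{proof}
Apply (F2) to the map $x\mapsto A(x)$ and to its symmetric and skew parts. This gives the bounds on $|A|$, and shows that both parts have norm $n/\sqrt2+O(\sqrt k)$. The difference of their squared norms is $\tr A^2$, so $|\tr A^2|\le Cn\sqrt k$. Also $|\tr A|\le2\sqrt{nk}$ by Cauchy--Schwarz.

By (F1) and (F2), at every point of a $\frac12$-net the matrix $A(x)$ is within distance $C\sqrt k$ of a matrix of spectral norm at most $3\sqrt n$. The sphere lies in twice the convex hull of the net. Hence always $A=A'+A''$ with $\|A'\|\le6\sqrt n$ and $|A''|\le C\sqrt k$.

In a unitary Schur basis of $A$ we get $\lambda_i=a_i+b_i$ with $|a_i|\le6\sqrt n$ and $\sum|b_i|^2\le Ck$. It follows that $\sum(\re\lambda_i)^2\le12\sqrt n\sum|\re\lambda_i|+Ck$. Now use $\sum|\lambda_i|^2=2\sum(\re\lambda_i)^2-\tr A^2$ and $\sum|\re\lambda_i|=2\sum(\re\lambda_i)_+-\tr A$.
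\end{proof}

Let $s_i(\cdot)$ denote the $i$th smallest singular value.

\begin{lemma}\label{bulk}
There is $c_1\in(0,1)$ such that, for $k\le n$, whp every $B=A(x)/\sqrt n$ with $|x|=1$ satisfies
\begin{equation}\label{sing}
s_i(zI-B)\ge c_1i/n\qquad\text{for all }z\in[-1,1]\text{ and }n^{4/5}\le i\le n.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x,z,i$. Put $X=A(x)-z\sqrt nI$ and $p=\lfloor i/4\rfloor$, and delete $p$ rows of $X$. For the remaining matrix, the sum of the inverse squared singular values equals $\sum_jd_j^{-2}$, where $d_j$ is the distance from row $j$ to the span of the other rows. Each $d_j^2$ stochastically dominates a $\chi^2_{p+1}$ variable, so the sum has mean at most $n/(p-1)$.

Thus, with probability at least $\frac12$, at most $2p$ singular values of $X$ have square below $p(p-1)/(2n)$. The function $(\sum_{j\le i}s_j(X)^2)^{1/2}$ therefore has median at least $c\,i^{3/2}n^{-1/2}$. It is $1$-Lipschitz, so it is below half this bound with probability at most $\exp(-cn^{7/5})$. Take a union bound over $i$ and over $\frac1n$-nets for $x$ and $z$. Passing from the nets to arbitrary $x,z$ changes the function by $O(1)$ whp.
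\end{proof}

\begin{lemma}\label{deflate}
For each $\eps\in(0,1)$ there is $\delta\in(0,1)$ such that the following holds for large $n$. Let $\mathcal G$ consist of $2n^2+1$ equally spaced points of $J=[-\delta,\delta]$, and let $\ell=\lfloor(1-\eps/2)n\rfloor$. Suppose that a real matrix $B$ satisfies \eqref{sing} and $\sum|\lambda_i(B)|\le\delta n$. Then $B$ is within distance $n\exp(-n^{1/5})$ of a real matrix with at least $\ell$ eigenvalues in $\mathcal G$, counted with multiplicity.
\end{lemma}

\begin{proof}
Write $\chi_B$ for the characteristic polynomial and $\|\cdot\|_J$ for the supremum on $J$. The AM--GM inequality gives $\|\chi_B\|_J\le(2\delta)^n$. We construct $B_0=B,B_1,\dots,B_\ell$ with
\[
|B_j-B|\le j\exp(-n^{1/5}),\qquad\|\chi_{B_j}\|_J\le3^j(2\delta)^n .
\]
In some orthonormal basis $B_j$ will be block upper triangular, with a leading $j\times j$ block whose characteristic polynomial $f$ has all its roots in $\mathcal G$. Let $M$ be the trailing block.

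Choose $z\in\mathcal G$ maximizing $\|f(z)\adj(zI-M)\|$. By Markov's inequality for polynomials, this maximum is at least half the supremum over $J$. Let $s=s_1(zI-M)$, and take real unit vectors with $(zI-M)v=su$. Define $B_{j+1}$ by replacing $M$ with $M+suv^\top$. This block has eigenvector $v$ with eigenvalue $z$, so the leading block grows by one. Moreover,
\[
\chi_{B_{j+1}}(\zeta)=\chi_{B_j}(\zeta)-s\,f(\zeta)\,v^\top\adj(\zeta I-M)\,u .
\]
Since $s\|\adj(zI-M)\|=|\chi_M(z)|$, we obtain $\|\chi_{B_{j+1}}\|_J\le3\|\chi_{B_j}\|_J$.

It remains to bound $s$. On the circle $|\zeta|=2\delta$ we have $|f|\ge\delta^j$, and $|\chi_{B_j}|\le5^n\|\chi_{B_j}\|_J$ by Bernstein's growth inequality. The maximum principle gives $|\chi_M(z)|\le30^n\delta^{\eps n/2}$. On the other hand, $(zI-M)(zI-M)^\top$ is a principal submatrix of $(zI-B_j)(zI-B_j)^\top$. By interlacing and \eqref{sing}, $s_i(zI-M)\ge c_1i/(2n)$ for $i\ge n^{4/5}$. So if $r$ is the number of indices $i<n^{4/5}$, then $|\chi_M(z)|\ge s^r(c_1/2e)^n$. For small $\delta$ this yields $s^r\le e^{-n}$, and hence $s\le\exp(-n^{1/5})$.
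\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Lemma~\ref{uniform} holds with $n$ in place of $k$, as we may add matrices. Take $\delta,\mathcal G,\ell$ from Lemma~\ref{deflate}. For a monic $f$ of degree $\ell$ with roots in $\mathcal G$, let $V_f$ be the set of real $X$ such that $f$ divides $\chi_{X/\sqrt n}$. It is defined by polynomials of degree at most $n$. Its codimension is at least $\ell$, since the matrices with a given characteristic polynomial form finitely many similarity classes, each of dimension at most $n^2-n$.

We use Theorem~1.1 of \citet{Basu21}. It states that if $V\subset\R^d$ has codimension at least $\ell$ and is defined by polynomials of degree at most $n$, then a uniform point of a ball of radius $R$ is within $\rho$ of $V$ with probability at most $4e(4dn\rho/R)^\ell$, provided $\rho\le R/((4n+1)d)$. A Gaussian matrix is a mixture of uniform points of centred balls, and radii below one have total weight at most $e^{-n^2}$.

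Put $\eta=n^{-20/\eps}$. The probability that $A(x)$ is within $3n\eta$ of some $V_f$, for some $x$ in an $\eta$-net, is at most
\[
(3n^2)^n(3/\eta)^k\bigl(4e(12n^4\eta)^\ell+e^{-n^2}\bigr)\le n^{7n}\eta^{\eps n/2-1}+o(1)=o(1).
\]
The map $x\mapsto A(x)$ is whp $2n$-Lipschitz. So whp every $A(x)$ with $|x|=1$ is at distance at least $n\eta$ from all the $V_f$. By Lemmas~\ref{bulk} and~\ref{deflate}, its eigenvalues then satisfy $\sum|\lambda_i|>\delta n^{3/2}$, and hence $\sum|\lambda_i|^2>\delta^2n^2$. Now \eqref{eig} gives $\max\re\lambda_i\ge c\delta^2\sqrt n$, while $\|A(x)\|\le C\sqrt n$.
\end{proof}

\subsection{Hitting a thin set}

Let $g_1,g_2,\dots$ be independent Gaussian vectors in $\R^d$. A \emph{mixture} of them is a sum $\sum x_ig_i$ with $x\ge0$ and $|x|=1$. It is a positive multiple of a convex combination. We need a criterion for some mixture to lie exactly in a given set of measure zero, and we begin with sets of positive measure.

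\begin{lemma}\label{hit}
Let $S\subset\R^d$ be Borel, $\eta>0$ and $m\ge1$, with $\eta\,\gamma(S)\ge e^{-m}$. If $K\ge Cm$, then with probability at least $1-e^{-cK}$ some mixture of $g_1,\dots,g_K$ is within $\eta$ of $S$.
\end{lemma}

\begin{proof}
Call $(S,\eta)$ a \emph{target of size $m$}. Fix a large constant $m_0$, and call the target \emph{easy} if the $\eta$-neighbourhood of $S$ has measure at least $p_0=e^{-2m_0}$. Put $h=-\log\gamma(S)$. If $\eta\ge\sqrt{2h}$, the target is easy by (F1). Otherwise $e^{-m}\le\sqrt{2h}\,e^{-h}\le e^{-h/2}$. So a target that is not easy has $h\le2m$ and $m>m_0$. We split such a target into two of size $m'=m/2+4\sqrt m$.

Let $(B_t)$ be a Brownian motion in $\R^d$. For $0\le j\le J=\lceil m^3(m/2+1)\rceil$ put
\[
\tau_j=j/m^3,\qquad t_j=1-e^{-2\tau_j},\qquad\theta_j=h-m/2+\tau_j\le3m,
\]
and consider the martingale $M_j=\P(B_1\in S\mid B_{t_j})$. Let $E_j$ be the event that $j$ is the first index with $M_j\ge e^{-\theta_j}$; note that $E_0$ is empty. If no $E_j$ occurs, then $M_J<e^{-h-1}$. Optional stopping therefore gives $\sum_j\E[M_j;E_j]\ge e^{-h}/2$.

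Next we bound the overshoot. Condition on a past with $M_{j-1}<e^{-\theta_{j-1}}$. By Markov's inequality, the median of $M_j$ is at most $e^{1-\theta_j}$. By (F3), $\sqrt{-\log M_j}$ is a $\sqrt{2/m^3}$-Lipschitz function of the standardized Brownian increment. If $M_j>e^{2-\theta_j}$, this function is at least $1/(2\sqrt{3m})$ below its median, which has probability at most $e^{-m^2/48}$. Hence $\sum_je^{2-\theta_j}\P(E_j)\ge e^{-h}/4$, and some $j\ge1$ satisfies
\[
\P(M_j\ge e^{-\theta_j})\ge e^{\tau_j-m/2}/(30m^4).
\]
Fix this $j$ and drop it from the notation. Define
\[
S(y)=\{z:\sqrt t\,y+e^{-\tau}z\in S\},\qquad S_1=\{y:\gamma(S(y))\ge e^{-\theta}\}.
\]
The last inequality shows that $(S_1,e^{-\tau})$ is a target of size $m'$. If $y$ is within $e^{-\tau}$ of $S_1$, then $\gamma(S(y))\ge\exp(-(\sqrt\theta+1)^2)$ by (F3), so $(S(y),\eta e^\tau)$ is also a target of size $m'$. Suppose that a mixture $y$ meets the first target and a mixture $z$ of later vectors meets the second. Then $\sqrt t\,y+e^{-\tau}z$ is a mixture within $\eta$ of $S$.

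Iterate the splitting. The function $\varphi(m)=m-20\sqrt m$ satisfies $2\varphi(m')\le\varphi(m)$, so the size falls to at most $m_0$ within $\log_2m$ levels. We thus have to meet at most $m$ easy targets in succession. Each fresh vector meets the current one with conditional probability at least $p_0$. The failure probability is at most $\P(\mathrm{Bin}(K,p_0)<m)$.
\end{proof}

Let $q\ge1$ be an integer and $h\ge1$. Call a random vector $X$ \emph{$(q,h)$-spread} if, for every $\lambda\in(0,1]$, it can be coupled with a random vector $Y$ such that
\begin{equation}\label{spread}
|X-Y|\le\lambda\sqrt h\qquad\text{and}\qquad\mathrm{law}(Y)\le e^h\lambda^{-q}\gamma .
\end{equation}
The parameter $q$ plays the role of a codimension. It matters that $q$ has coefficient one in the next statement.

\begin{proposition}\label{exact}
Let $X$ be $(q,h)$-spread, with values in a Borel set $\Gamma\subset\R^d$. If $K\ge q+Ch$, then with probability at least $1-Ce^{-ch}$ some mixture of $g_1,\dots,g_K$ lies in $\Gamma$.
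\end{proposition}

\begin{proof}
By conditioning $X$ and increasing $h$ by one, we may assume that $\Gamma$ is compact. For $0\le\rho<1$, let $F_\rho$ be the density with respect to $\gamma$ of $\rho X+\sqrt{1-\rho^2}\,g$, where $g$ is an independent Gaussian vector. Shift $g$ so as to replace $X$ by $Y$, and apply Cauchy--Schwarz. For every $f\in L^2(\gamma)$ this gives
\[
\langle F_\rho,f\rangle^2\le e^{\lambda^2h/(1-\rho^2)}\,e^h\lambda^{-q}\,\|f\|_2^2 .
\]
Put $Q(t)=\|F_{\sqrt t}\|_2^2$. Taking $\lambda^2=\min(1,64\tau)$, we obtain
\begin{equation}\label{energy}
Q(1-\tau)\le e^{65h}\max\bigl(1,(64\tau)^{-1}\bigr)^{q/2}.
\end{equation}
Expansion in Hermite polynomials shows that $Q$ is a power series with nonnegative coefficients. It also shows that $\E F_\rho(G)F_\rho(G')=Q(\rho^2t)$ for Gaussian vectors $G,G'$ with correlation $t$.

Let $W$ be the matrix whose columns are the first $\ell=q+5$ vectors, and let $\nu$ be the uniform law on the nonnegative part of the unit sphere of $\R^\ell$. For independent $x,x'\sim\nu$ put $\tau=(1-\langle x,x'\rangle)/2=|x-x'|^2/4$. Comparison with a cap of the whole sphere gives $\P(\tau\le u)\le2(16u)^{q/2+2}$. By convexity, $Q'(1-\tau)\le(2/\tau)Q(1-\tau/2)$. Integrating \eqref{energy}, we find
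\[
\E\,Q(1-\tau)\le e^{Ch},\qquad\E\,Q'(1-\tau)\le e^{Ch}.
\]

Let $y,g$ be auxiliary independent Gaussian vectors. Put $\tilde y=\sqrt{1-s}\,y+\sqrt s\,g$, with $s$ to be chosen, and
\[
Z_\rho(y,W)=\int F_\rho\Bigl(\frac{y+Wx}{\sqrt2}\Bigr)\,d\nu(x).
\]
We claim that $Z=Z_\rho$ satisfies, for every Borel set $\mathcal B$,
\begin{equation}\label{Z}
\begin{gathered}
\E Z^2\le e^{Ch},\qquad\E\bigl(Z(y,W)-Z(\tilde y,W)\bigr)^2\le se^{Ch},\\
\E[Z;W\in\mathcal B]\ge e^{-Ch}\,\P(W\in\mathcal B)^5.
\end{gathered}
\end{equation}
The first two expectations are at most $\E Q(1-\tau)$ and $s\,\E Q'(1-\tau)$. For the third, fix $x$ and integrate out $y$, which turns the integrand into $F_{\rho/\sqrt2}(Wx)$. This function is obtained from $F_{0.9}$ by Gaussian smoothing with correlation less than $\frac45$. By \eqref{energy} and the Paley--Zygmund inequality, $F_{0.9}\ge\frac12$ on a set of measure at least $e^{-Ch}$. Now apply the reverse hypercontractive inequality of \citet{Borell82}: for correlation in $[0,\frac45]$ and functions $f,f'$ with values in $[0,1]$, one has $\E f(G)f'(G')\ge(\E f\,\E f')^5$.

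Let $Z$ be a weak $L^2$ limit of $Z_\rho$ along a sequence $\rho\to1$. It is nonnegative and satisfies \eqref{Z}. Let $\mathcal H$ be the closed set of pairs $(y,W)$ such that $(y+Wx)/\sqrt2\in\Gamma$ for some unit $x\ge0$. The mass of $F_\rho\gamma$ outside any neighbourhood of $\Gamma$ tends to zero, so $Z=0$ almost everywhere outside $\mathcal H$. Define
\[
S_W=\{y:\P_g((\tilde y,W)\in\mathcal H)\ge\tfrac12\},\qquad\mathcal B=\{W:\gamma(S_W)<s\}.
\]
The second bound in \eqref{Z} gives $\E[Z^2;y\notin S_W]\le2se^{Ch}$. Together with the first bound and Cauchy--Schwarz, this gives $\E[Z;W\in\mathcal B]\le\sqrt s\,e^{Ch}$. Choose $s=e^{-C_1h}$ with $C_1$ large. The third bound then forces $\P(W\in\mathcal B)\le e^{-h}$.

Fix $W\notin\mathcal B$. By Lemma~\ref{hit}, except with probability $e^{-ch}$, some mixture $y$ of $O(h)$ further vectors is within $\sqrt s$ of $S_W$. For this $y$, the set of $g$ with $(\tilde y,W)\in\mathcal H$ has measure at least $e^{-3}$, by (F3). One of the next $\lceil h\rceil$ vectors lies in this set, except with probability $e^{-ch}$. The resulting point $(\tilde y+Wx)/\sqrt2$ of $\Gamma$ is a mixture.
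\end{proof}

\subsection{A spread nilpotent matrix}

\begin{proposition}\label{nil}
For each $\alpha\in(0,1)$ and all large $n$, there is a random real nilpotent $n\times n$ matrix of rank $n-1$ that is $(\lceil(1+\alpha)n\rceil,\alpha^2n)$-spread.
\end{proposition}

We make a Gaussian matrix nilpotent by a sequence of plane rotations whose angles are independent of the outcome. Undoing the rotations with smaller angles gives \eqref{spread}, but only with $h$ of order $n$. To make $h$ small, we use that each angle can be produced, to first order, in many different planes. Sharing it among these planes shortens the displacement.

\begin{proof}
\emph{1. States and steps.} A \emph{state} consists of a real $n\times n$ matrix $X$, an orthonormal family $v_1,\dots,v_b,u_1,\dots,u_a$, and two unit vectors $u,v$ in the orthogonal complement $D$ of this family. We require that $X$ be block upper triangular for the ordered decomposition
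\[
v_1,\ \dots,\ v_b,\ D,\ u_a,\ \dots,\ u_1,
\]
with zero diagonal entries at the $v_i$ and $u_i$. We also require that its middle block $M$ on $D$ have rank $m-1$, where $m=\dim D$, and that $M^\top u=Mv=0$. The group $O(D)$ of orthogonal matrices fixing $D^\perp$ pointwise acts on states by $(X,v)\mapsto(XO,O^\top v)$.

A \emph{step} is defined when $v\ne\pm u$. Write $v=\cos\theta\,\bar v+\sin\theta\,u$, where $\bar v\perp u$ is a unit vector and $|\theta|<\pi/2$. With the notation $u\wedge v=uv^\top-vu^\top$, act by $R=\exp(\theta\,u\wedge\bar v)$. The block $\bar M=MR$ now has orthogonal null vectors $u,\bar v$. Then do one of the following, where $^+$ denotes the pseudoinverse.
\begin{itemize}
\item A \emph{$v$-step} sets $v_{b+1}=\bar v$. The new null vectors are $u$ and $v'=\bar M^+\bar v/|\bar M^+\bar v|$.
\item A \emph{$u$-step} sets $u_{a+1}=u$. The new null vectors are $u'=(\bar M^+)^\top u/|(\bar M^+)^\top u|$ and $\bar v$.
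\end{itemize}
Since $\bar M$ maps $D\ominus\bar v$ bijectively onto $D\ominus u$, either choice gives a state with $m$ reduced by one. Given the type of the step, the new state and $\theta$ determine the old state, and the step can be undone with any angle in $(-\pi/2,\pi/2)$.

After $n-1$ steps we reach a nilpotent matrix $U$, with an orthonormal basis in which it is strictly upper triangular. Undoing steps from there gives $UO$, where $O$ is a product, in some order, of rotations by the chosen angles in coordinate planes of this basis. For a $v$-step this is immediate. For a $u$-step the plane is spanned by $u$ and $O^\top e$, where $u,e$ are basis vectors and $Ou=u$, and we use $O\exp(-\theta\,u\wedge O^\top e)=\exp(-\theta\,u\wedge e)\,O$.

Each undone step brings in a new basis vector, so these planes are the edges of a tree. Hence each diagonal entry of $O$ is the product of the cosines of the incident angles, and
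\begin{equation}\label{tree}
|O-I|^2=2(n-\tr O)\le2\sum\theta^2.
\end{equation}

\medskip\noindent\emph{2. The random state.} Fix a small $\eps>0$ and a large integer $L$, both to be chosen in terms of $\alpha$. Put $\delta=n^{-2/5}$. Constants in $O(\cdot)$ may depend on $\eps$ and $L$, while $c,C$ remain absolute.

Let $G$ be Gaussian and $w$ an independent uniform unit vector. Let $v$ be a unit null vector of $(I-ww^\top)G$, with a random sign. Put $\zeta=w^\top Gv$ and
\[
X_0=G(I-vv^\top)=G-\zeta wv^\top .
\]
Then $\zeta$ is standard normal and independent of $(X_0,w,v)$. The matrix $X_0$ has rank $n-1$, and its law is invariant under orthogonal multiplication on either side. With a randomly signed left null vector $u$, it forms the initial state.

We make $\lceil\eps n\rceil$ $v$-steps first. Next come \emph{blocks} of $2L$ steps, each following an independent uniformly random word with $L$ steps of each type. Once $m<\eps n+2L$, we finish with alternating steps. The words used so far are recorded with the state.

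At every stage, the conditional law of the state given the $u_i$, the $v_i$ and the words is invariant under $O(D)$. Indeed, assume this before a step. On each orbit $v$ is uniform, so $\theta$ and $\bar v$ are independent, and $\theta$ has density $\phi_m(\theta)\propto\cos^{m-2}\theta$. Given $\theta$ and $\bar v$, the rotated state is uniform among the points of the orbit with null vector $\bar v$. It is therefore independent of $\theta$. Its law is invariant under $O(D\ominus u)$ and, given $\bar v$, under $O(D\ominus\bar v)$. This proves the invariance, and also the following:
\begin{equation}\label{indep}
\text{\parbox{0.8\textwidth}{along any word, the angles are independent, have densities $\phi_m$, and are independent of the state reached.}}
\end{equation}

Call $M:D\ominus v\to D\ominus u$ the \emph{core}. Given the vectors of the state, the core is orthogonally invariant on both sides, and its Gram matrix is Wishart with $n+1$ degrees of freedom. This holds initially: on $v^\perp$, the rows orthogonal to $w$ contribute $n$ degrees of freedom and row $w$ contributes one.

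The property is preserved by the Bartlett decomposition. In a $v$-step made after $j$ earlier steps, row $\bar v$ of the core equals $\chi_{j+3}v'+g$. Here $g$ is Gaussian on the orthogonal complement of $v'$ in $D\ominus\bar v$. The other rows form a core of the same kind, independent of $\chi_{j+3}$ and $g$ given $v'$. A $u$-step is the transpose of this. All later rotations and basis vectors depend only on the new middle block, its null vectors and the words. Hence whp the final state has the following properties.
\begin{enumerate}
\item[(i)] $\|U\|\le3\sqrt n$. For $j\ge\eps n$, the block of $U$ on the space $D$ reached after $j$ steps has all nonzero singular values at least $\eps\sqrt n/4$.
\item[(ii)] If $v_b$ was chosen after $j$ steps, then $v_b^\top Uv_{b+1}=\sqrt j+O(\delta\sqrt n)$, and $v_b^\top Uv_i=O(\delta\sqrt n)$ for $i>b+1$. The same holds for $U^\top$ and the $u_a$.
\end{enumerate}

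\medskip\noindent\emph{3. A coupling for small scales.} Let $0<\beta\le1$. Undo all steps with fresh angles conditioned on $|\theta|\le\beta/\sqrt n$. Then add $\zeta wv^\top$, with $w$ drawn from its conditional law and a fresh $\zeta$ conditioned on $|\zeta|\le\beta$. The conditions have total probability at least $\prod_{m\le n}c\beta\sqrt{m/n}$. By \eqref{indep} and \eqref{tree}, the result $Y$ satisfies
\begin{equation}\label{fine}
\mathrm{law}(Y)\le(C/\beta)^n\gamma,\qquad|Y-U|\le5\beta\sqrt n\quad\text{when }\|U\|\le3\sqrt n .
\end{equation}

\medskip\noindent\emph{4. The angles hardly depend on the word.} Consider a state, and let $N=\sigma M^+$ for a scalar $\sigma>0$. Suppose that $\|N\|=O(1)$ and that, for an orthonormal family $e_0,\dots,e_r,f_0,\dots,f_r$ with $r\le2L$,
\begin{equation}\label{good}
N^bv=e_b+O(\delta),\qquad(N^\top)^au=f_a+O(\delta)\qquad(0\le a,b\le r).
\end{equation}
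Put $\xi_i=u^\top N^iv$, which is $O(\delta)$ for $i\le r$. We claim that after $a$ $u$-steps and $b$ $v$-steps, in any order and with $a+b\le r$,
\begin{equation}\label{word}
\text{\parbox{0.8\textwidth}{the null vectors are $f_a+O(\delta)$ and $e_b+O(\delta)$, and the next angle is $\xi_{a+b}+O(\delta^2)$.}}
\end{equation}

Since $\sin\theta=\xi_0$, it suffices to follow one step. The rotation replaces $N$ by $\bar N=R^\top N$ and preserves \eqref{good}. From $v^\top N=0$ we get $\bar N=N+\theta vu^\top N+O(\delta^2)$, and from $Nu=0$ we get $\bar N\bar v=\bar Nv/\cos\theta$. Expanding the power gives $u^\top\bar N^i\bar v=\xi_i+O(\delta^2)$ for $1\le i\le r$.

After a $v$-step, $\sigma$ times the new pseudoinverse is
\[
N'=(I-v'v'^\top)\,\bar N\,(I-\bar v\bar v^\top),\qquad v'=\bar N\bar v/|\bar N\bar v| .
\]
By \eqref{good} and induction on $i<r$,
\[
N'^iv'=\bar N^{i+1}\bar v+\sum_{l=1}^{i+1}O(\delta)\,\bar N^l\bar v,\qquad(N'^\top)^iu=f_i+O(\delta).
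\]
So \eqref{good} holds for the new state, with $r-1$ in place of $r$ and the $e_b$ shifted by one. Its $i$th moment is $\xi_{i+1}+O(\delta^2)$. For a $u$-step, transpose this last computation. This proves \eqref{word}.

\medskip\noindent\emph{5. A coupling with small displacement.} We undo the steps in a second way. The final alternating steps are undone with fresh angles conditioned on $|\theta|\le n^{-1/2}$. This multiplies $U$ by an orthogonal matrix $O_{\rm in}$ with $|O_{\rm in}-I|^2\le3\eps$. It moves each basis vector by at most $2n^{-1/2}$, since each belongs to at most two of the planes. The conditions have probability at least $\exp(-Cn\eps\log(1/\eps))$.

The blocks are undone from last to first, each in $L$ rounds. Draw fresh angles $\vartheta=(\vartheta_0,\dots,\vartheta_{2L-1})$ with the appropriate product density $\Phi$. In round $1$, undo the block along its recorded word $\omega_1$ with angles $\vartheta/L$. For a state $\mathcal S$ at the start of the block, let $\theta^\omega(\mathcal S)$ be its vector of angles along a word $\omega$. In round $t+1$, where $1\le t<L$, do the following to the current state $\mathcal S$.
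\begin{itemize}
\item Choose a word $\omega_{t+1}=\omega$, with $L$ steps of each type, with probability proportional to
\[
w_t(\omega,\mathcal S)=(L/t)^{2L}\,\Phi\bigl((L/t)\,\theta^\omega(\mathcal S)\bigr)\big/\,\Phi\bigl(\theta^\omega(\mathcal S)\bigr).
\]
\item Make the steps of this word, and undo them with their angles multiplied by $(t+1)/t$.
\end{itemize}

This procedure reproduces the laws of part 2 exactly. Suppose that its input has the law of the state at the end of the block. By \eqref{indep}, after round $1$ the pair $(\omega_1,\mathcal S)$ has density $w_1$ with respect to the product of the uniform law on words and the law of the state at the start of the block. If the pair has density $w_t$, the first operation resamples the word from its conditional law and so preserves this density. The second operation turns it into $w_{t+1}$. Finally, $w_L=1$.

After the blocks, undo the initial $v$-steps with fresh unconditioned angles. This multiplies by an orthogonal matrix $O_{\rm out}$, and $\E|O_{\rm out}-I|^2\le C\eps$ as in \eqref{tree}. Then add a fresh $\zeta wv^\top$, and call the result $Y$. The only conditioning was in $O_{\rm in}$, and Markov kernels preserve inequalities between measures. Therefore
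\begin{equation}\label{coarse}
\mathrm{law}(Y)\le\exp\bigl(Cn\eps\log(1/\eps)\bigr)\,\gamma .
\end{equation}

\medskip\noindent\emph{6. The displacement.} Let undoing block $s$ multiply the matrix by $O_s$, for $1\le s\le s_*$. Then
\[
Y=U\,O_{\rm in}\,O_{s_*}\cdots O_1\,O_{\rm out}+\zeta wv^\top .
\]
We work on the event that (i) and (ii) hold and all the angles $\vartheta_i$ are at most $\delta$ in absolute value. This event holds whp. We show by downward induction that $\|O_s-I\|\le3L\delta$.

Let block $s$ start after $j$ steps. Let $e_0,e_1,\dots$ and $f_0,f_1,\dots$ be the vectors $v_i$ and $u_i$ of the final state that were chosen from then on. Those with index at most $2L$ are fixed by $O_{s'}$ for $s'>s+2$. They are moved by $O(\delta)$ under $O_{\rm in}$, $O_{s+1}$ and $O_{s+2}$. By (ii), the middle block in round $1$ therefore satisfies
\[
Me_{b+1}=\sqrt j\,e_b+O(\delta\sqrt n),\qquad M^\top f_{a+1}=\sqrt j\,f_a+O(\delta\sqrt n)\qquad(a,b<2L),
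\]
with $u=f_0$ and $v=e_0+O(\delta)$. By (i), this gives \eqref{good} with $\sigma=\sqrt j$ and $r=2L$. The same remains true after boundedly many further rotations by angles $O(\delta)$.

Now \eqref{word} and induction on $t$ show that, after round $t$, we have $\theta^\omega=(t/L)\vartheta+O(\delta^2)$ for \emph{every} word $\omega$. This has two consequences. First, the numbers $\log w_t(\omega,\mathcal S)$ for different words differ by $O(n\delta^3)=o(1)$. So, given $\vartheta$ and the past, each word is chosen with at most twice its uniform probability. Second, let $a_t(i)$ be the number of $u$-steps among the first $i$ steps of $\omega_t$. Then
\begin{equation}\label{Os}
O_s=I-\sum_{i=0}^{2L-1}\frac{\vartheta_i}L\sum_{t=1}^Lf_{a_t(i)}\wedge e_{i-a_t(i)}+O(\delta^2).
\end{equation}
The error has bounded rank, so the estimate also holds in Frobenius norm. In particular $\|O_s-I\|\le3L\delta$ for large $n$. This closes the induction, with all constants independent of $s$.

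The matrices $f_a\wedge e_b$ are pairwise orthogonal and have squared norm $2$. Thus
\[
|O_s-I|^2=2\sum_i\vartheta_i^2\,\frac{\#\{(t,t'):a_t(i)=a_{t'}(i)\}}{L^2}+O(\delta^3).
\]
For a uniform word, the number of $u$-steps among the first $i$ is hypergeometric. It takes each value with probability at most $C(1+\min(i,2L-i))^{-1/2}$. Also $\E\vartheta_i^2\le C/(\eps n)$, and $s_*\le n/(2L)$. Hence the expectation of $\sum_s|O_s-I|^2$ over our event is at most $C/(\eps\sqrt L)+o(1)$.

It remains to combine the blocks. Let $P_s$ project onto the span of $e_0,\dots,e_L,f_0,\dots,f_L$ for block $s$. Then $P_sP_{s'}=0$ for $|s-s'|\ge2$, and $P_sO_{s'}=P_s$ for $s'\ge s+2$. By \eqref{word}, $O_s$ is a product of boundedly many rotations by angles $O(\delta)$, in planes within $O(\delta)$ of the range of $P_s$. Consequently
\[
O_s-I=P_s(O_s-I)+T_sP_s+O(\delta^3),\qquad|T_s|=O(\delta^2).
\]
Put $\Omega=O_{s_*}\cdots O_1$, and insert this into $\Omega-I=\sum_s(O_s-I)O_{s-1}\cdots O_1$. For indices $s$ of the same parity, the first terms have orthogonal ranges. In the second terms we may replace $P_sO_{s-1}\cdots O_1$ by $P_s\Omega+O(\delta)$, after which terms of the same parity have orthogonal row spaces. It follows that
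\[
|\Omega-I|\le\Bigl(2\sum_s|O_s-I|^2\Bigr)^{1/2}+O(\sqrt n\,\delta^2+n\delta^3),
\]
and the error is $o(1)$. By Markov's inequality, with probability at least $\frac12$,
\begin{equation}\label{close}
\|U\|\le3\sqrt n\qquad\text{and}\qquad|Y-U|\le C\bigl(\eps^{1/2}+\eps^{-1/2}L^{-1/4}\bigr)\sqrt n .
\end{equation}

\medskip\noindent\emph{7. Conclusion.} Let $X$ be $U$ conditioned on \eqref{close}. The conditioning at most doubles the bounds on the laws in \eqref{fine} and \eqref{coarse}. Put $h=\alpha^2n$ and $q=\lceil(1+\alpha)n\rceil$. Choose $\lambda_0\in(0,1)$ with $\lambda_0^\alpha\le\alpha/(5C)$, where $C$ is the constant in \eqref{fine}.

For $\lambda<\lambda_0$, the coupling \eqref{fine} with $\beta=\lambda\alpha/5$ gives \eqref{spread}. For $\lambda\ge\lambda_0$, use the coupling of part 5. Choose $\eps$ small and then $L$ large, so that the exponent in \eqref{coarse} is at most $h/2$ and the displacement in \eqref{close} is at most $\lambda_0\sqrt h$. This gives \eqref{spread} again.
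\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Apply Propositions~\ref{exact} and~\ref{nil} with $\alpha$ small enough that $q+Ch\le k$. Whp there is a unit $x^*\ge0$ such that $A(x^*)$ is nilpotent of rank $n-1$. A positive multiple of this matrix lies in the convex hull.

The map $X\mapsto\chi_X$ to monic polynomials is a submersion at every such nilpotent matrix, as one sees by varying the last row of its Jordan form. Fix a nonempty $T\subset\{1,\dots,k\}$. For $x\in\R^T\setminus\{0\}$, the map $(A_i)\mapsto A(x)$ is linear and onto. By the parametric form of Sard's theorem, almost surely the map $x\mapsto\chi_{A(x)}$ on $\R^T\setminus\{0\}$ is a submersion wherever $A(x)$ is nilpotent of rank $n-1$. This holds for all $T$ at once, so it holds for the support of $x^*$.

Given $A_0$ and $p$, the implicit function theorem now solves
\[
\det(zI-sA_0-A(x))=s^np(z/s)
\]
for small $s>0$, with $x$ near $x^*$ and of the same support. The nonzero vector $x/s\ge0$ is as required. Taking $A_0=0$ and $p(z)=(z+1)^n$, and rescaling, gives a Hurwitz matrix in the convex hull.
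\end{proof}

\paragraph{Remarks:}
Nonnegativity of the weights costs nothing to first order, since part (a) covers the whole span and part (b) uses only the convex hull. For a linear target of codimension $n$ it would double the threshold \citep{Wendel62}.

Several ingredients have a history. \citet{Klartag11} study how well a random subspace of half dimension samples an arbitrary subset of the sphere. Lemma~\ref{hit} asks only for one approximate hit, with nonnegative coefficients, and its martingale is the one used in stochastic localization \citep{Eldan13}. The second-moment part of Proposition~\ref{exact} is the energy method for projections \citep{Mattila95}. The steps of Proposition~\ref{nil} are a two-sided variant of the staircase reduction used in deadbeat control \citep{VanDooren84}. Their independent angles are analogous to the Verblunsky coefficients of \citet{Killip04}.

\section{Corollaries and related problems}

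We turn to four further questions about the same random polytope. Theorem~\ref{main} answers the first two directly.

\begin{problem}[Minimize spectral radius]
How small can the spectral radius of a convex combination be?
\end{problem}

If $k\le(1-\eps)n$, whp every combination has spectral radius at least $c_\eps$ times its norm. If $k\ge(1+\eps)n$, whp the minimum is exactly zero. For arbitrary vertices, computing this minimum is NP-hard \citep{Vlassis12}.

\begin{problem}[Pole placement]
How many parameters are needed to assign the characteristic polynomial of $A_0+A(x)$ freely?
\end{problem}

At least $n$ are always needed. Over the complex numbers, $n$ linearly independent matrices, not all of trace zero, reach a dense set of polynomials for generic $A_0$ \citep{Helton97}. For the special real families given by static output feedback, more than $n$ gains suffice generically \citep{Wang92}; linearization at a degenerate point, which we used above, comes from that line of work.

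Theorem~\ref{main}(b) shows that $(1+o(1))n$ nonnegative parameters suffice for Gaussian directions, simultaneously for all $A_0$. The nilpotent matrix behind this cannot be obtained from a genericity argument. For $k\le n(n+1)/2$, the form $\tr A(x)^2$ is positive definite on an open set of tuples, namely near linearly independent symmetric ones.

\begin{problem}[Robust stability]
How robust can a stable convex combination be?
\end{problem}

For a Hurwitz matrix $A$ put
\[
\kappa(A)=\sup_{t\ge0}\|e^{tA}\|,\qquad\mathcal R(A)=\|A\|\sup_{\re z\ge0}\|(zI-A)^{-1}\| .
\]
The first is the transient growth. The second is the reciprocal of the complex stability radius, taken relative to $\|A\|$.

\begin{theorem}\label{margin}
There is a constant $C$ with the following property. Let $Cn\le k\le n^2/C$ and $m=n^2/k$. Whp every Hurwitz matrix in the span of $A_1,\dots,A_k$ has $\kappa,\mathcal R\ge m^{m/10}$, and some Hurwitz matrix in their convex hull has $\kappa,\mathcal R\le m^{Cm}$.
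\end{theorem}

\begin{proof}
\emph{Lower bound.} For each possible number of real eigenvalues, the eigenvalues of a Gaussian matrix have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_iw(\lambda_i)$, where
\[
w(\lambda)=e^{-\re(\lambda^2)/2}\,\mathrm{erfc}(\sqrt2\,|\mathrm{Im}\,\lambda|)^{1/2}
\]
\citep{Edelman97}. We have $e^{-1-2|\lambda|^2}\le w(\lambda)\le1$. Rescaling the eigenvalues by $\delta\le1$ therefore gives
\begin{equation}\label{small}
\P\Bigl(\sum|\lambda_i|^2\le\delta^2n^2\Bigr)\le\delta^{n^2/2}e^{3n^2}.
\end{equation}

Let $A=A(x_0)$ be Hurwitz with $|x_0|=1$. Put $a=\sqrt{n/m}$ and $\rho=\inf_{\re z\ge a}s_1(zI-A)$. Lemma~\ref{uniform} gives $\|A\|\ge\sqrt n/2$, so $\mathcal R(A)\ge\sqrt n/(2\rho)$. Writing the resolvent as a Laplace transform gives $\kappa(A)\ge a/\rho$. It suffices to show that $\eta=\min(\rho/(4\sqrt n),\frac12)$ is at most $m^{-m/9}$.

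By (F2) and Markov's inequality, whp $\|A(\xi)\|\le3\sqrt n$ for at least half the points $\xi$ of the unit ball of $\R^k$. For these $\xi$, all eigenvalues of $A(x_0+\eta\xi)$ have real part less than $a$. By \eqref{eig}, the point $x_0+\eta\xi$ then belongs to
\[
\mathcal X=\Bigl\{x:0<|x|\le2,\ \sum\bigl|\lambda_i(A(x/|x|))\bigr|^2\le Cn^2/\sqrt m\Bigr\}.
\]
So the volume of $\mathcal X$, relative to the unit ball, is at least $\eta^k/2$. By \eqref{small}, its expectation is at most $2^k(C/m)^{n^2/8}$, and whp it is at most $e^k$ times this bound. Hence $\eta\le C(C/m)^{m/8}\le m^{-m/9}$ for large $m$, simultaneously for all $x_0$.

\emph{Upper bound.} Let $1\le r\le n/2$ and $q=rn$. We complete a Gaussian $(n-r)\times n$ matrix $A'$ to a nilpotent matrix of small index. Write $A'=BO^\top$, where $B$ is Gaussian and $O$ is an independent uniform orthogonal matrix. Let $P$ delete the first $r$ coordinates.

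Choose orthonormal vectors $u_1,\dots,u_n$ successively, with $v_i=Ou_i$, so that
\[
\spn(u_1,\dots,u_{i+r})=B^{-1}P\,\spn(v_1,\dots,v_i)\qquad(0\le i\le n-r),
\]
where $B^{-1}$ denotes the preimage. Each $u_i$ depends only on $B$ and the earlier $v_j$. So, given $B$, the $v_i$ form a uniformly random orthonormal basis, and almost surely $P$ is injective on $H=\spn(v_1,\dots,v_{n-r})$. The matrix $N=(P|_H)^{-1}A'$ has $A'$ as its last $n-r$ rows. It maps each $v_i$ into the span of the $v_j$ with $j\le i-r$. Hence $N^\nu=0$ for $\nu=\lceil n/r\rceil$.

The first $r$ rows of $N$ are $TA'$, where $H$ is the graph of $T$. The matrix $T$ is independent of $B$. It has the law of $G_1^{-1}G_2$ for independent Gaussian matrices of sizes $r\times r$ and $r\times(n-r)$. We have $\|G_1^{-1}G_2\|\le1$ when $\|G_1-6\sqrt nI\|\le3\sqrt n$ and $\|G_2\|\le3\sqrt n$. By (F1)--(F3), for a large constant $C_1$ the event
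\[
\|T\|\le1,\qquad\|A'\|\le3\sqrt n,\qquad|\tr(A'P^\top)|\le C_1n\sqrt r
\]
has probability at least $e^{-Cq}$.

Let $X$ be $N-\sqrt rI$ conditioned on this event. By the trace condition, its last $n-r$ rows have law at most $e^{Cq}\gamma$. Its first $r$ rows have Frobenius norm at most $4\sqrt q$. Adding to these rows an independent uniform point of the ball of radius $\lambda\sqrt q$ shows that $X$ is $(q,Cq)$-spread.

Take $r=\lfloor k/(C_2n)\rfloor$ with $C_2$ large, so that $\nu\le Cm$. By Proposition~\ref{exact}, whp some mixture equals $N-\sqrt rI$ with $N^\nu=0$ and $\|N\|\le5\sqrt n\le5\sqrt{\nu r}$. The finite series for its exponential and its resolvent give $\kappa\le(5\sqrt\nu)^\nu$ and $\mathcal R\le2\nu(5\sqrt\nu)^\nu$. Both quantities are unchanged by positive scaling.
\end{proof}

The lower bound passes to smaller $k$ by adding matrices. Near the threshold of Theorem~\ref{main}, therefore, whp every stable combination has transient growth at least $n^{cn}$. Any Lyapunov matrix for it has condition number at least the square of this.

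\begin{problem}[Polytope M-matrix]
For which $k$ is some convex combination a nonsingular M-matrix, that is, a positive stable matrix with nonpositive off-diagonal entries?
\end{problem}

\begin{theorem}\label{mmatrix}
Fix $\eps>0$. Whp the convex hull of $A_1,\dots,A_k$ contains a nonsingular M-matrix if $k\ge(\frac32+\eps)n^2$, and contains none if $k\le(\frac32-\eps)n^2$.
\end{theorem}

\begin{proof}
Let $E_{ij}$ be the matrix units. Consider the $p=k+n(n+1)/2$ vectors $A_1,\dots,A_k$, $E_{ij}$ for $i<j$, and $-E_{ii}$. They are almost surely in general position in $\R^{n^2}$. The probability that they lie in an open half-space is unchanged when any of their signs are flipped. By the count of sign patterns in \citet{Wendel62}, it equals $\P(\mathrm{Bin}(p-1,\frac12)<n^2)$, which tends to zero if $k\ge(\frac32+\eps)n^2$. So whp the vectors have a strictly positive linear dependence. This gives an upper triangular $A(x)$ with $x>0$, with positive diagonal and negative entries above it. Such a matrix is a nonsingular M-matrix.

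Conversely, let $\mathcal M$ be the cone of nonsingular M-matrices. Each $M\in\mathcal M$ has a vector $w>0$ with $Mw>0$ \citep[chapter 6]{Berman94}. Order the indices so that $w$ is nonincreasing. Then $\sum_{j<i}|M_{ij}|\le M_{ii}$. For any matrix $G$, expanding the squares row by row gives
\[
|G-M|^2\ge\sum_{j<i}G_{ij}^2+\sum_{j>i}(G_{ij})_+^2-4n\max_{i,j}G_{ij}^2 .
\]
For Gaussian $G$, the two sums have total mean $\frac34n(n-1)$. Apply (F1) to the square root of their total, with a union bound over the $n!$ orders. This gives $\E\dist(G,\mathcal M)\ge(\sqrt3/2-o(1))n$.

Now use the min--max comparison inequality of \citet{Gordon85}. Compare $\langle Z,A(x)-M\rangle+\zeta$ with $\langle Z,G-M\rangle-\langle g,x\rangle$, where $g\in\R^k$ and $\zeta\in\R$ are Gaussian, maximizing over $|Z|=1$ and minimizing over $x$ and $M$. It yields
\[
\E\min_{x\ge0,\,|x|=1}\dist(A(x),\mathcal M)\ \ge\ \E\dist(G,\mathcal M)-\E\max_{x\ge0,\,|x|=1}\langle g,x\rangle .
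\]
The last expectation is at most $\sqrt{k/2}$. If $k\le(\frac32-\eps)n^2$, the right side is at least $c\eps n$ for large $n$. The minimum is a $1$-Lipschitz function of $(A_1,\dots,A_k)$, so it is positive whp.
\end{proof}

Three questions remain open: the width of the transition around $k=n$, the extension to non-Gaussian vertices, and whether a stable combination can be found in polynomial time when $k=O(n)$.

\begin{thebibliography}{99}\small

\bibitem[Basu and Lerario(2021)]{Basu21}
Basu, S. and Lerario, A. (2021). Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053.

\bibitem[Berman and Plemmons(1994)]{Berman94}
Berman, A. and Plemmons, R.~J. (1994). \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.

\bibitem[Borell(1982)]{Borell82}
Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234.

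\bibitem[Davidson and Szarek(2001)]{Davidson01}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366.

\bibitem[Edelman(1997)]{Edelman97}
Edelman, A. (1997). The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. \emph{J. Multivariate Anal.}, 60:203--232.

\bibitem[Eldan(2013)]{Eldan13}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569.

\bibitem[Gordon(1985)]{Gordon85}
Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289.

\bibitem[Gurvits and Olshevsky(2009)]{Gurvits09}
Gurvits, L. and Olshevsky, A. (2009). On the NP-hardness of checking matrix polytope stability and continuous-time switching stability. \emph{IEEE Trans. Automat. Control}, 54:337--341.

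\bibitem[Helton et~al.(1997)]{Helton97}
Helton, J.~W., Rosenthal, J., and Wang, X. (1997). Matrix extensions and eigenvalue completions, the generic case. \emph{Trans. Amer. Math. Soc.}, 349:3401--3408.

\bibitem[Killip and Nenciu(2004)]{Killip04}
Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. \emph{Int. Math. Res. Not.}, 2004(50):2665--2701.

\bibitem[Klartag and Regev(2011)]{Klartag11}
Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. In \emph{Proc. STOC 2011}. arXiv:1009.3640.

\bibitem[Mattila(1995)]{Mattila95}
Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem[May(1972)]{May72}
May, R.~M. (1972). Will a large complex system be stable? \emph{Nature}, 238:413--414.

\bibitem[Van Dooren(1984)]{VanDooren84}
Van Dooren, P. (1984). Deadbeat control: a special inverse eigenvalue problem. \emph{BIT}, 24:681--699.

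\bibitem[Vlassis(2012)]{Vlassis12}
Vlassis, N. (2012). NP-hardness of polytope M-matrix testing and related problems. arXiv:1206.2059.

\bibitem[Vlassis and Jungers(2014)]{VlassisJungers14}
Vlassis, N. and Jungers, R.~M. (2014). Polytopic uncertainty for linear systems: New and old complexity results. \emph{Systems Control Lett.}, 67:9--13.

\bibitem[Wang(1992)]{Wang92}
Wang, X. (1992). Pole placement by static output feedback. \emph{J. Math. Systems Estim. Control}, 2:205--218.

\bibitem[Wendel(1962)]{Wendel62}
Wendel, J.~G. (1962). A problem in geometric probability. \emph{Math. Scand.}, 11:109--111.

\end{thebibliography}

\end{document}
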